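\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tE}{\tilde{\mathrm{E}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{Probabilistic Linear Solvers:\\ Adaptive Projection Methods as Exact Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

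\begin{document}
\maketitle

\begin{abstract}
The iterate of a projection method for a linear system is known to be the mean
in a Gaussian conditioning formula. For Krylov methods that formula is not a
posterior, because it ignores how the search directions depend on the unknown.
In this work the correspondence is made exact. For a broad class of adaptive,
transpose-free projection methods, including GMRES, FOM and their restarted
versions, we construct one prior on the matrix, fixed before the first
matrix-vector product, under which the posterior on the solution is at every
step a nondegenerate Gaussian centred at the iterate. We then classify the
projection rules that arise from a prior serving all right-hand sides and all
solution spaces: under a moment condition, they are precisely the weighted
minimal residual rules. For GMRES we also give exact non-Gaussian posteriors
that contract with the residual, at any prescribed geometric rate. The conjugate
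gradient iterate, in contrast, is not a posterior mean under any prior on
positive-definite systems unless it already solves the system.

\medskip\noindent
\textbf{Keywords} Probabilistic linear solvers $\cdot$ Projection methods
$\cdot$ Krylov methods $\cdot$ Calibration
\end{abstract}

\section{Introduction}

This paper concerns the system
\begin{equation}\label{eq:system}
  Ax^*=b,
\end{equation}
with $A\in\R^{d\times d}$ invertible and $b\in\R^d$ nonzero, and solvers that
stop early and report a probability distribution for $x^*$. Such solvers place a
prior either on the matrix, in \emph{matrix-based inference}
\citep[MBI;][]{Hennig2015}, or on the solution, in \emph{solution-based
inference} \citep[SBI;][]{Cockayne2019}.

\citet[Section~3.2]{Bartels2019} connected these solvers to classical ones by
proving that the iterate of any projection method is an SBI mean. Their theorem
has three limitations. The posterior covariance is zero, outside special cases
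in which it involves $A^{-1}$. The prior is built from the solution space, so it
changes with the number of steps and, for a Krylov method, is known only after
the computation. Finally, the conditioning is valid only for search directions
that do not depend on $x^*$. For the generalised minimal residual method (GMRES)
and for conjugate gradients (CG) it is invalid, and those authors leave open
whether a strictly Bayesian solver can keep the convergence of a Krylov method.

The strongest form of the theorem known to us is due to \citet{Fanaskov2021},
who removed the first limitation. The other two remain, and his Section~6
explains that the result does not justify a probabilistic Krylov method. Other
work obtains calibration in different ways. \citet{Cockayne2021} and
\citet{Hegde2026} prove it for affine iterations, a class that excludes Krylov
methods. \citet{Wenger2020}, \citet{Reid2023} and \citet{Fifen2026} fit a
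covariance to quantities computed from the system. \citet{Vyas2025} randomise
the mean using further CG iterations, with an exact guarantee when these are run
to convergence. None of these approaches exhibits a Krylov iterate as the mean
of an exact posterior. Here we remove all three limitations, by placing the
prior on $A$ and conditioning on every product that the method computes.

\subsection{Contribution}

There are three main results.
\begin{enumerate}
\item Every nondegenerate adaptive projection method is exact Bayesian inference
(Theorem~\ref{thm:main}). One prior serves all steps, its marginal on $x^*$ is
any prescribed nondegenerate Gaussian centred at the starting vector, and each
posterior is Gaussian with a computable, positive-definite covariance.
\item If one prior with finite moments of $A^{-1}$ is to serve all right-hand
sides and all solution spaces, then the projection rule must minimise the
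residual in a fixed Euclidean norm, and every such rule occurs
(Theorem~\ref{thm:class}).
\item GMRES has exact posteriors that contract with its residual, including
posteriors under which it converges at any prescribed geometric rate
(Section~\ref{sec:gmres}). CG has no exact interpretation on positive-definite
systems (Section~\ref{sec:cg}).
\end{enumerate}
Short proofs follow their statements, and the remaining ones are in
Appendix~\ref{sec:proofs}. Arithmetic is exact throughout.

\subsection{Notation}

We write $H=A^{-1}$, and $\|v\|_W^2=v^\top Wv$ for symmetric positive-definite
(SPD) $W$. The ranges of matrices $X,Y,U$ are $\bX,\bY,\bU$. The Krylov space
$\spa(v,Av,\dots,A^{m-1}v)$ is $K_m(A,v)$. The set of $d\times m$ matrices of
rank $m$ is $\V$, and the set of $m$-dimensional subspaces of $\R^d$, with its
uniform measure, is $\G$. The derivative of $f$ at $X$ in the direction $Z$ is
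$Df(X)[Z]$.

A density is \emph{positive} if it is positive almost everywhere. The law of a
$d\times d$ matrix with independent $\N(0,1)$ entries is $\Gamma$. The statement
$H\sim\N(0,\Sigma\otimes W)$ means $H=\Sigma^{1/2}GW^{1/2}$ with $G\sim\Gamma$.
All rules defining an algorithm are Borel measurable.

\section{Probabilistic Linear Solvers}

This section recalls the known correspondence and then sets up exact
conditioning on adaptively chosen products.

\subsection{Solution-Based Inference}

A projection method with solution space $\bX$ and constraint space $\bU$ returns
\begin{equation}\label{eq:oneshot}
  x_0+X(U^\top AX)^{-1}U^\top r_0,\qquad r_0=b-Ax_0 .
\end{equation}
SBI conditions $x^*\sim\N(x_0,\Sigma_0)$ on $U^\top Ax^*=U^\top b$. For SPD
$\Sigma_0$ the mean is Eq.~\eqref{eq:oneshot} with $X=\Sigma_0A^\top U$, and the
covariance is
\begin{equation}\label{eq:sbicov}
  \Sigma_0-X(X^\top\Sigma_0^{-1}X)^{-1}X^\top .
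\end{equation}
To reproduce a given pair $X,U$, \citet{Bartels2019} take $\Sigma_0=XX^\top$,
and \citet{Fanaskov2021} adds a positive semidefinite $\Psi$ with
$U^\top A\Psi=0$.

A Krylov method uses $r_0$ as its first direction. If $A$ is treated as known,
$r_0$ determines $x^*$, so conditioning on all that the method has seen gives a
point mass. An exact account of its uncertainty must therefore treat $A$ as
unknown.

\subsection{Matrix-Based Inference}

Fix $b$ and $x_0$, and let $A$ be random. Put $s_0=x_0$ and $y_0=Ax_0$. A
\emph{search policy} chooses, for $j=1,\dots,n$, a vector $s_j$ as a function of
$y_0,\dots,y_{j-1}$ and observes $y_j=As_j$. We write
\[
  \bS_j=\spa(s_0,\dots,s_j),\qquad \F_j=\sigma(y_0,\dots,y_j),
\]
and $P_j$ for the orthogonal projector onto $\bS_j$. We require
$s_j\notin\bS_{j-1}$ for $j\ge1$, and $\dim\bS_n<d$. From now on a
\emph{posterior} is the conditional law given $\F_j$.

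The following is the usual sequential conditioning of a Gaussian matrix
\citep[see, e.g.,][]{Bolthausen2014}.

\begin{lemma}\label{lem:adaptive}
Under $\Gamma$, the posterior on $A$ is the law of $AP_j+G(I-P_j)$, where
$AP_j$ is known and $G\sim\Gamma$ is independent of $\F_j$. Under a prior with
Lebesgue density $p$, the posterior has density proportional to $p$ on the
affine space of matrices that map $s_i$ to $y_i$ for all $i\le j$.
\end{lemma}

\begin{proof}
The first claim holds for $j=0$ because $s_0$ is deterministic. Assume it for
$j-1$. A unit vector $q\in\bS_j$ orthogonal to $\bS_{j-1}$ can be chosen
$\F_{j-1}$-measurably. Observing $y_j$ is then the same as observing $Gq$, which
is independent of $G(I-P_j)$. This proves the claim for $j$. The second claim is
Bayes' formula with reference measure $\Gamma$, since the conditional density
just found is proportional to the density of $\Gamma$.
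\end{proof}

In particular, under $\Gamma$ the vector $y_j$ is a nondegenerate Gaussian given
$\F_{j-1}$. It almost surely avoids $A\bS_{j-1}+\spa(b)$, whose dimension is at
most $\dim\bS_j<d$. By induction,
\begin{equation}\label{eq:notsolved}
  b\notin A\bS_n\quad\text{for almost every }A .
\end{equation}

Next we pass from $A$ to $H$. Let $k=\dim\bS_j$. Choose $\F_j$-measurable
orthonormal bases of the domain and codomain of $A$ whose first $k$ vectors span
$\bS_j$ and $A\bS_j$. In these bases
\[
  A=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\qquad
  H=\begin{bmatrix}A_{11}^{-1}&H_{12}\\0&H_{22}\end{bmatrix},
\]
and $A_{11}$ is known.

\begin{lemma}\label{lem:jacobian}
If $H$ has prior density $p_H$, the posterior density of $(H_{12},H_{22})$ is
proportional to $p_H(H)\,|\det H_{22}|^{k}$.
\end{lemma}

\begin{proof}
The prior density of $A$ is $p_H(H)|\det H|^{2d}$, and $|\det H|$ is a known
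multiple of $|\det H_{22}|$. Apply Lemma~\ref{lem:adaptive} and substitute
$A_{22}=H_{22}^{-1}$ and $A_{12}=-A_{11}H_{12}H_{22}^{-1}$. The Jacobian is
proportional to $|\det H_{22}|^{-2(d-k)-k}$.
\end{proof}

The Gaussian MBI update of \citet{Hennig2015} and
\citet[Section~2.3]{Bartels2019} has no determinant factor. It is the
conditional law when the $y_i$ are chosen and $Hy_i$ is observed, whereas a
solver chooses the $s_i$ and observes $As_i$.

\section{Projection Methods as Inference}

Section~\ref{sec:background} describes the methods that we cover.
Section~\ref{sec:perspective} gives each of them an exact interpretation, and
Section~\ref{sec:class} determines when the prior can be separated from the
right-hand side and the solution space.

\subsection{Background}\label{sec:background}

We use the general projection step of \citet[Chapter~5]{Saad2003}, with one new
product per step. Write $r_j=b-Ax_j$.

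\begin{definition}\label{def:method}
An \emph{adaptive projection method} consists of a search policy and the
following choices for $j=1,\dots,n$.
\begin{enumerate}
\item[(a)] The solution space is $\bX_j=\bX_j'+\spa(s_j)$, where the subspace
$\bX_j'\subseteq\bS_{j-1}$ is a function of $y_0,\dots,y_{j-1}$.
\item[(b)] The constraint space $\bU_j$, of the same dimension, is a function of
$y_0,\dots,y_{j-1}$ and of the subspace $A\bX_j$.
\end{enumerate}
With bases $X_j,U_j$ of these spaces, the iterates are
\[
  x_j=x_{j-1}+\Delta_j,\qquad
  \Delta_j=X_j(U_j^\top AX_j)^{-1}U_j^\top r_{j-1}.
\]
The method is \emph{nondegenerate} if, for almost every $A$ and every $j$, the
inverse exists and $\Delta_j\notin\bX_j'$.
\end{definition}

Nondegeneracy says that a generic matrix causes neither breakdown nor a step
that ignores the new direction. Since $x_j\in\bS_j$, both $x_j$ and $r_j$ are
$\F_j$-measurable. If the solution spaces are nested, $x_j$ equals
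Eq.~\eqref{eq:oneshot} with $X=X_j$ and $U=U_j$. Bases fixed in advance, taken
one column at a time, are the case in which no choice depends on the data.

Take $s_j=r_{j-1}$ and $\bX_j'=\spa(s_1,\dots,s_{j-1})$. Then $\bU_j=A\bX_j$
gives GMRES, and $\bU_j=\bX_j$ gives the full orthogonalisation method (FOM).
Resetting $\bX_j'$ to $\{0\}$ periodically gives the restarted methods, and
resetting it at every step gives the minimal residual iteration and steepest
descent. All of these are nondegenerate. So is every method with
$\bU_j=WA\bX_j$ for a fixed SPD matrix $W$, whatever its policy and solution
spaces. These facts are checked in Appendix~\ref{sec:nondeg}.

\subsection{Probabilistic Perspectives}\label{sec:perspective}

Our main result is the following.

\begin{theorem}\label{thm:main}
Consider a nondegenerate adaptive projection method and any fixed SPD matrix
$\Sigma_0$. For $j=1,\dots,n$ let $\Sigma_j$ be an SPD matrix, depending on
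$y_0,\dots,y_{j-1}$, such that $\Sigma_{j-1}-\Sigma_j$ is positive semidefinite
with range $\bX_j$. Then there is a prior on $A$, with a positive density on
$\R^{d\times d}$, under which $x^*\sim\N(x_0,\Sigma_0)$ and
\[
  x^*\mid\F_j\;\sim\;\N(x_j,\Sigma_j),\qquad j=0,\dots,n .
\]
\end{theorem}

Admissible covariances always exist. For any $\gamma_j\in(0,1)$ one may take
\begin{equation}\label{eq:cov}
  \Sigma_j=\Sigma_{j-1}
  -\gamma_jX_j(X_j^\top\Sigma_{j-1}^{-1}X_j)^{-1}X_j^\top ,
\end{equation}
which is at least $(1-\gamma_j)\Sigma_{j-1}$. For nested solution spaces and any
$0<\tau_1<\dots<\tau_n<1$, another choice is
\begin{equation}\label{eq:covnested}
  \Sigma_j=\Sigma_0-\tau_jX_j(X_j^\top\Sigma_0^{-1}X_j)^{-1}X_j^\top ,
\end{equation}
as is seen in coordinates where $\Sigma_0=I$. This tends to the SBI covariance
\eqref{eq:sbicov} as $\tau_j\to1$. Neither choice involves $A^{-1}$ or further
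products with $A$.

The prior depends on $b$, $x_0$, $\Sigma_0$ and the rules of the algorithm, all
of which are available before the first product. When $A$ is drawn from it,
$\Sigma_j^{-1/2}(x^*-x_j)$ is exactly standard normal. The same holds if $j$ is
replaced by an $(\F_j)$-stopping time with values at most $n$.

The proof rests on the fact that the step taken by a projection method can be
varied independently of the residual that it produces. Let $\ell_j$ be the line
in $A\bX_j$ orthogonal to $A\bX_j'$, and put $\Delta_{n+1}=x^*-x_n$.

\begin{lemma}\label{lem:realise}
Consider a nondegenerate adaptive projection method. Prescribe, as measurable
functions of the history,
\begin{enumerate}
\item for each $j\le n$, a law for $(\ell_j,\Delta_j)$ given $\F_{j-1}$ that has
a positive density with respect to the product of the uniform measure on lines
in $(A\bX_j')^\perp$ and Lebesgue measure on $\bX_j$;
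\item a law for $\Delta_{n+1}$ given $\F_n$ that has a positive density on
$\R^d$.
\end{enumerate}
Then some prior on $A$ with a positive density has these conditional laws.
\end{lemma}

\begin{proof}
We first show that the same conditional laws have positive densities under
$\Gamma$. Condition on $\F_{j-1}$. Let $X'$ be a basis of $\bX_j'$ and let
$Y'=AX'$, which is known. Write
\[
  y_j=Y'c+t\omega ,
\]
where $\omega$ is a unit vector on $\ell_j$, chosen as a measurable function of
$\ell_j$, and $t\ne0$. Since $y_j$ has a positive density, so does
$(\ell_j,c,t)$.

The line $\ell_j$ determines $A\bX_j$, and hence $\bU_j$ by (b). It therefore
determines $A\Delta_j$, which is the projection of $r_{j-1}$ onto $A\bX_j$ along
$\bU_j^\perp$. Thus $A\Delta_j=Y'a+\beta\omega$ with $a$ and $\beta$ depending
on $\ell_j$ but not on $(c,t)$, and
\[
  \Delta_j=X'a+\frac{\beta}{t}\,(s_j-X'c).
\]
Nondegeneracy gives $\beta\ne0$ for almost every $\ell_j$. For such a line,
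$(c,t)\mapsto\Delta_j$ is a diffeomorphism from $\{t\ne0\}$ onto
$\bX_j\setminus\bX_j'$. So $(\ell_j,\Delta_j)$ has a positive density.

Now condition on $\F_n$. By Eq.~\eqref{eq:notsolved}, $r_n\notin A\bS_n$, so
$\Delta_{n+1}=Hr_n$ is a surjective affine function of $(H_{12},H_{22})$. It has
a positive density by Lemma~\ref{lem:jacobian}.

Let $\lambda_j$ be the prescribed density divided by the density under $\Gamma$,
evaluated at $(\ell_j,\Delta_j)$ for $j\le n$ and at $\Delta_{n+1}$ for $j=n+1$.
Put $\F_{n+1}=\sigma(A)$. Each $\lambda_j$ is $\F_j$-measurable and almost
surely positive, and $\E_\Gamma[\lambda_j\mid\F_{j-1}]=1$. Hence
\[
  \pi(dA)=\lambda_1\cdots\lambda_{n+1}\,\Gamma(dA)
\]
is a probability measure with a positive density. For bounded
$\F_j$-measurable $\phi$ it satisfies
$\E_\pi[\phi\mid\F_{j-1}]=\E_\Gamma[\lambda_j\phi\mid\F_{j-1}]$, which is the
assertion.
\end{proof}

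\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Lemma~\ref{lem:realise}, let $\ell_j$ be uniform and, independently, let
$\Delta_j\sim\N(0,\Sigma_{j-1}-\Sigma_j)$. The range condition makes this a
positive density on $\bX_j$. Let $\Delta_{n+1}\sim\N(0,\Sigma_n)$, so that the
claim holds for $j=n$. Suppose it holds for some $j\ge1$. Since $\Sigma_j$ is
$\F_{j-1}$-measurable, for each $v\in\R^d$,
\[
  \E\bigl[e^{iv^\top(x^*-x_{j-1})}\mid\F_{j-1}\bigr]
  =e^{-v^\top\Sigma_jv/2}\,\E\bigl[e^{iv^\top\Delta_j}\mid\F_{j-1}\bigr]
  =e^{-v^\top\Sigma_{j-1}v/2}.
\]
This is the claim for $j-1$. At $j=0$ the posterior does not depend on the data,
so it is also the marginal law of $x^*$.
\end{proof}

Condition (b) cannot simply be dropped. With $x_0=0$, the Richardson iterate
$x_1=b$ is a projection step whose constraint space is orthogonal to $b-Ab$.
That space depends on $Ab$ and not only on its span. As $x_1$ is deterministic
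and differs from $x_0$, the two cannot be successive posterior means.

The covariances in Theorem~\ref{thm:main} do not decrease in directions
orthogonal to the solution spaces. The next proposition shows that no exact
Gaussian posterior can do so.

\begin{proposition}\label{prop:gaussian}
Suppose that, for an adaptive projection method and some prior,
$x^*\mid\F_j\sim\N(x_j,\Sigma_j)$ for $j=0,\dots,n$, with arbitrary
$\F_j$-measurable $\Sigma_j$. Then almost surely
$v^\top\Sigma_jv=v^\top\Sigma_0v$ for all $v\perp\bX_1+\dots+\bX_j$.
\end{proposition}

\begin{proof}
Let $v\perp\bX_j$ be $\F_{j-1}$-measurable. Then
$v^\top(x^*-x_{j-1})=v^\top(x^*-x_j)$, and taking characteristic functions gives
\[
  \E\bigl[e^{-t\,v^\top\Sigma_jv}\mid\F_{j-1}\bigr]
  =e^{-t\,v^\top\Sigma_{j-1}v},\qquad t=1,2 .
\]
Thus $e^{-v^\top\Sigma_jv}$ has conditional variance zero, and
$v^\top\Sigma_jv=v^\top\Sigma_{j-1}v$ almost surely. Apply this to the
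projections of all rational vectors onto $\bX_j^\perp$, extend by continuity,
and induct on $j$.
\end{proof}

A posterior that contracts as quickly as a Krylov method must therefore leave
the Gaussian family. Two such posteriors are given in Section~\ref{sec:gmres}.

\subsection{One Prior for All Right-Hand Sides}\label{sec:class}

One attraction of MBI is that a belief about $A^{-1}$ can be reused for other
right-hand sides and other directions. The prior in Theorem~\ref{thm:main} does
not have this property. We now determine which methods admit a prior that does.

A \emph{projection rule} is a Borel map $\Phi:\G\times\G\to\G$, which assigns
the constraint space $\bU=\Phi(\bX,A\bX)$ to the solution space $\bX$. Examples
are the Galerkin rule $\Phi(\bX,\bY)=\bX$ and the \emph{minimal residual rule}
$\Phi(\bX,\bY)=W\bY$, which minimises $\|b-Ax\|_W$ over $\bX$. A prior on
invertible matrices \emph{reproduces} $\Phi$ if, for almost every $X\in\V$,
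almost surely $U^\top AX$ is invertible and
\begin{equation}\label{eq:reproduce}
  \E[A^{-1}\mid AX]=X(U^\top AX)^{-1}U^\top .
\end{equation}
Equivalently, for every $b$ the posterior mean of $x^*$ is the iterate
\eqref{eq:oneshot} with $x_0=0$.

\begin{theorem}\label{thm:class}
Let $2\le m\le d-1$.
\begin{enumerate}
\item[(i)] Suppose that $\Phi$ is reproduced by a prior under which
$\|A^{-1}\|$ has finite moments of all orders. Then there is an SPD matrix $W$
such that $\Phi(\bX,\bY)=W\bY$ for almost every pair $(\bX,\bY)$. Moreover, for
every $X\in\V$, the law of $W^{1/2}AX$ is invariant under left multiplication by
rotations.
\item[(ii)] Conversely, for any SPD matrices $W$ and $\Sigma$, the rule
$\Phi(\bX,\bY)=W\bY$ is reproduced by $A^{-1}\sim\N(0,\Sigma\otimes W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{sec:classproof}. Part (ii) is
Proposition~\ref{prop:mbi} below, applied to fixed directions and to each
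coordinate vector $b$.
\end{proof}

Part (i) assumes no density or symmetry of the prior, and no continuity of
$\Phi$. Its moment condition holds for every Gaussian prior on $A^{-1}$.
\citet[Section~3.2]{Bartels2019} show that the rule $U=RX$ has the SBI prior
covariance $(A^\top R)^{-1}$ whenever that matrix is SPD. This covers both the
Galerkin rule for SPD $A$ and the minimal residual rules, but the prior depends
on $A$. Theorem~\ref{thm:class} shows that only the minimal residual rules
remain when it may not.

The closest results in probability are the characterisations of elliptical
distributions by linear regression due to \citet{Hardin1982} and
\citet{Eaton1986}. Here the regression is of $A^{-1}$ on $AX$ and is nonlinear,
and our proof does not use those results. In the worst-case setting, the
near-optimality of minimal residual methods goes back to \citet{Traub1984}.

\section{Conjugate Gradients}\label{sec:cg}

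On SPD matrices FOM coincides with CG. One might therefore hope to concentrate
the prior of Theorem~\ref{thm:main} on SPD matrices. This is impossible, for any
choice of information.

\begin{proposition}\label{prop:cg}
Let $(A,b)$ have any joint law under which $A$ is SPD and $x^*$ is integrable.
Let $x_m$ be the CG iterate after $m\ge1$ steps from a fixed $x_0$. If
$x_m=\E[x^*\mid\F]$ for some $\sigma$-algebra $\F$, then $x_m=x^*$ almost
surely.
\end{proposition}

\begin{proof}
Until it terminates, CG satisfies $x_j=x_{j-1}+\alpha_jp_j$ and
$p_{j+1}=r_j+\beta_jp_j$, with $\alpha_j,\beta_j>0$ and
$r_j\perp p_1,\dots,p_j$. Hence $p_i^\top p_{j+1}=\beta_jp_i^\top p_j$ for
$i\le j$, and all inner products $p_i^\top p_j$ are positive, as observed by
\citet{Hestenes1952}. Unless $x_m=x^*$, it follows that
\[
  (x_m-x_0)^\top(x^*-x_m)=\sum_{i\le m<j}\alpha_i\alpha_j\,p_i^\top p_j>0 .
\]
The vector $v=(x_m-x_0)/(1+\|x_m-x_0\|)$ is bounded and almost surely equal to
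an $\F$-measurable one. Therefore $\E[v^\top(x^*-x_m)]=0$, and the claim
follows.
\end{proof}

The proposition includes the SBI setting in which $A$ is fixed, so no change to
the prior, the information or the covariance turns the CG iterate into an exact
posterior mean there. It also applies to LSQR \citep{Paige1982}, whose iterates
are those of CG for $A^\top Ax=A^\top b$. Consequently Theorem~\ref{thm:main}
does not extend to all projection methods that use products with $A^\top$.

\section{GMRES}\label{sec:gmres}

Theorem~\ref{thm:main} covers GMRES from any starting vector. In this section
$x_0=0$, and we give two exact posteriors whose spread is proportional to the
residual.

\subsection{A Gaussian Prior on the Inverse}

\citet[Section~6.3.2]{Bartels2019} obtained GMRES as the mean of the Gaussian
MBI update. The determinant in Lemma~\ref{lem:jacobian} preserves that mean but
changes the distribution.

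\begin{proposition}\label{prop:mbi}
Let $H\sim\N(0,\Sigma\otimes W)$ with $\Sigma,W$ SPD, and consider any search
policy with $m<d$ steps. Let $x_m$ minimise $\|b-Ax\|_W$ over $\bS_m$, and let
$P$ be the orthogonal projector onto $\Sigma^{-1/2}\bS_m$. Given $\F_m$, the
solution is distributed as
\[
  x_m+\|r_m\|_W\,\Sigma^{1/2}(Pg+\xi\omega),
\]
where $g\sim\N(0,I)$, $\xi\sim\chi_d$ and $\omega$, uniform on the unit sphere
of $\ker P$, are independent. In particular, the posterior mean is $x_m$ and
\[
  \Cov(x^*\mid\F_m)
  =\|r_m\|_W^2\,\Sigma^{1/2}\Bigl(P+\frac{d}{d-m}(I-P)\Bigr)\Sigma^{1/2}.
\]
\end{proposition}

\begin{proof}
Replacing $A$, $b$ and $s_j$ by $W^{1/2}A\Sigma^{1/2}$, $W^{1/2}b$ and
$\Sigma^{-1/2}s_j$ reduces the claim to $\Sigma=W=I$. Then $r_m\perp A\bS_m$, so
we may take $r_m/\|r_m\|$ as the $(m+1)$th basis vector of the codomain in
Lemma~\ref{lem:jacobian}. The error $x^*-x_m=Hr_m$ is $\|r_m\|$ times the stacked
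first columns of $H_{12}$ and $H_{22}$. By that lemma, $H_{12}$ is standard
Gaussian and independent of $H_{22}$, which has density proportional to
$|\det H_{22}|^m\exp(-\|H_{22}\|_F^2/2)$.

Let $h\in\R^{d-m}$ be the first column of $H_{22}$. Then $|\det H_{22}|$ is
$\|h\|$ times the volume spanned by the other columns projected onto $h^\perp$.
The Gaussian moments of this volume do not depend on $h$. Hence $h$ has density
proportional to $\|h\|^me^{-\|h\|^2/2}$, so its direction is uniform and
independent of its length, and $\|h\|^2\sim\chi^2_{(d-m)+m}$.
\end{proof}

Thus $\|x^*-x_m\|_{\Sigma^{-1}}^2/\|r_m\|_W^2$ has the $\chi^2_{d+m}$
distribution, where the Gaussian update predicts $\chi^2_d$. The prior here
depends on neither $b$ nor the policy.

\subsection{Prescribed Convergence}

That generality has a price. Under any prior as in
Theorem~\ref{thm:class}(i), the space $W^{1/2}A\bX$ is uniform, so for each
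fixed $\bX$ the expected squared residual is $(1-m/d)\|b\|_W^2$. To express a
belief in fast convergence we again let the prior depend on $b$. The result is a
Bayesian counterpart of the theorem of \citet{Greenbaum1996} that GMRES can
follow any nonincreasing residual curve. As in the Krylov prior of
\citet{Reid2023}, the covariance is a sum over future steps, but here those
steps are integrated out and need not be computed.

\begin{proposition}\label{prop:rate}
Let $\sigma>0$, and let $h$ be a positive probability density on $(0,1)$ with
second moment $\rho^2$. There is a prior on $A$ with a positive density under
which the GMRES ratios $\|r_j\|/\|r_{j-1}\|$, $1\le j<d$, are independent with
density $h$, and for $0\le m<d$,
\[
  \E[x^*\mid\F_m]=x_m,\qquad
  \Cov(x^*\mid\F_m)
  =\sigma^2\|r_m\|^2\bigl(a_mP_{m+1}+c_m(I-P_{m+1})\bigr).
\]
Here $P_j$ is the orthogonal projector onto $K_j(A,b)$, $a_{d-1}=c_{d-1}=1/d$,
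and
\[
  a_{m-1}=\frac{1-\rho^2}{m}+\rho^2a_m,\qquad
  c_{m-1}=\rho^2\,\frac{a_m+(d-m-1)c_m}{d-m}.
\]
The covariance is positive definite with trace $\sigma^2\|r_m\|^2$, and
$\E\|x^*-x_m\|^2=\sigma^2\rho^{2m}\|b\|^2$.
\end{proposition}

\begin{proof}
Take $n=d-1$ and write $K_j=K_j(A,b)=\bX_j$. The space $K_j$ is the orthogonal
sum of $AK_{j-1}$ and $\spa(r_{j-1})$. So $\ell_j$ is almost surely spanned by
\[
  \sqrt{1-\theta_j^2}\;\frac{r_{j-1}}{\|r_{j-1}\|}+\theta_ju_j,
\]
with $\theta_j\in(0,1)$ and a unit vector $u_j\perp K_j$. In these terms
$\|r_j\|=\theta_j\|r_{j-1}\|$ and $P_{j+1}=P_j+u_ju_j^\top$. For a uniform line,
$u_j$ is uniform and independent of $\theta_j$, and $\theta_j$ has a positive
density.

Lemma~\ref{lem:realise} therefore allows us to prescribe, given $\F_{j-1}$, that
$\theta_j\sim h$ and that $u_j$ is uniform and independent of $\theta_j$. Given
these, and given $\F_{d-1}$ for the last increment, we prescribe
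\[
  \Delta_j\sim\N\Bigl(0,\ \sigma^2(1-\theta_j^2)\|r_{j-1}\|^2\frac{P_j}{j}\Bigr),
  \qquad
  \Delta_d\sim\N\Bigl(0,\ \sigma^2\|r_{d-1}\|^2\frac{I}{d}\Bigr).
\]
The $\Delta_j$ are square-integrable martingale differences that sum to $x^*$,
which gives the posterior mean. The posterior covariances $C_m$ satisfy
$C_{m-1}=\E[\Delta_m\Delta_m^\top+C_m\mid\F_{m-1}]$, and $C_{d-1}$ has the
stated form. Since
\[
  \E[P_{m+1}\mid\F_{m-1},\theta_m]=P_m+\frac{I-P_m}{d-m},
\]
backward induction gives the formula for $C_m$ and the two recursions. They
preserve positivity and the identity $(m+1)a_m+(d-m-1)c_m=1$, which gives the
trace. Finally, $\E\|r_m\|^2=\rho^{2m}\|b\|^2$ by independence.
\end{proof}

The projector $P_{m+1}$ is supplied by the Arnoldi basis after $m$ products.
This solver is therefore strictly Bayesian, has the GMRES iterate as its mean,
and needs no additional products to report its covariance.

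\section{Discussion}

The correspondence between projection methods and inference holds exactly for
adaptive methods, with one prior for all steps and a nondegenerate posterior. In
particular, GMRES can be made strictly Bayesian without changing its iterates or
giving up fast convergence. The correspondence also has definite limits. Exact
Gaussian posteriors contract only along the solution spaces, positive
definiteness rules out CG, and priors that serve all right-hand sides and
solution spaces single out the minimal residual rules.

As with any Bayesian guarantee, calibration holds when the unknown, here $A$, is
drawn from the prior. We make no coverage claim for an individual matrix. The
priors of Theorem~\ref{thm:main} and Proposition~\ref{prop:rate} are designed to
fit the algorithm, and their parameters must still be chosen to suit the
application.

Two questions about Theorem~\ref{thm:class} remain. We do not know whether its
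moment condition can be reduced to integrability of $A^{-1}$. We also do not
know which rules survive if the prior is independent of $b$ but need only
reproduce the method on the Krylov spaces $K_m(A,b)$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Nondegeneracy of the Examples}\label{sec:nondeg}

We work under $\Gamma$ and induct on $j$. Given $\F_{j-1}$, the vector $y_j$
almost surely avoids any proper subspace determined by the past. By
Eq.~\eqref{eq:notsolved}, $r_{j-1}\notin A\bS_{j-1}$.

If $\bU_j=WA\bX_j$, then $U_j^\top AX_j$ is invertible. Let $\hat r\ne0$ be the
component of $r_{j-1}$ that is $W$-orthogonal to $A\bX_j'$. The step lies in
$\bX_j'$ only if $y_j^\top W\hat r=0$, which has probability zero.

For FOM, with or without restarts, $\bX_j'$ is $\bX_{j-1}$ or $\{0\}$. So
$r_{j-1}\perp\bX_j'$, and $X'^\top AX'$ is invertible for a basis $X'$ of
$\bX_j'$. With $X_j=[X',s_j]$, the determinant of $X_j^\top AX_j$ is then a
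nonzero linear function of $y_j$, and almost surely does not vanish. A step in
$\bX_j'$ would have to be zero. That would make $r_{j-1}$ orthogonal to $\bX_j$,
which contains $s_j=r_{j-1}\ne0$.

It remains to check that the directions $s_j=r_{j-1}$ are almost surely new. For
$j=1$ this is clear from $r_0=b-y_0$. For $j\ge2$, nondegeneracy of the earlier
steps shows inductively that $y_i\in\spa(s_1,\dots,s_{i+1})$ for $1\le i\le j-2$,
and that $r_{j-1}$ is a nonzero multiple of $y_{j-1}$ plus a vector in
$\bS_{j-1}$. Almost surely $y_{j-1}\notin\bS_{j-1}$, as required. On the
exceptional null sets, the policy may use any vector outside $\bS_{j-1}$.

\subsection{Theorem~\ref{thm:class}(i)}\label{sec:classproof}

Let $\pi$ be the prior. For $\bX\in\G$ and $Y\in\V$ put
$L(\bX,Y)=(U^\top Y)^{-1}U^\top$, where $U$ is a basis of $\Phi(\bX,\bY)$, and
put $L=0$ if the inverse does not exist. The hypothesis is that, for almost
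every $X$,
\begin{equation}\label{eq:hyp}
  \E[H\mid AX]=XL(\bX,AX).
\end{equation}
Whether this holds depends only on $\bX$ and not on its basis, so it holds for
almost every $\bX\in\G$.

The first lemma finds a weight matrix for each solution space. The second shows
that this weight is a symmetry of the prior, from which we deduce that it is
constant.

\begin{lemma}\label{lem:weight}
There is a Borel map $\bX\mapsto W(\bX)$ into the symmetric positive
semidefinite matrices such that, for almost every $X$, almost surely $Y=AX$
satisfies
\begin{equation}\label{eq:weight}
  Y^\top W(\bX)Y\ \text{is SPD},\qquad
  L(\bX,Y)=\bigl(Y^\top W(\bX)Y\bigr)^{-1}Y^\top W(\bX).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: exchanging $X$ and $Y$.}
Let $\tilde\pi$ be the probability measure proportional to $|\det H|^m\pi$, with
expectation $\tE$. All moments of $\|H\|$ are finite under $\tilde\pi$. The
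substitution $X=HY$ turns $dX\,\pi(dA)$ into a constant multiple of
$dY\,\tilde\pi(dA)$. For a bounded box $\mathcal B$ and a Borel set
$\mathcal C$, Eq.~\eqref{eq:hyp} therefore gives
\[
  \int_{\mathcal C}\tE\bigl[1_{\mathcal B}(HY)\,
  \bigl(H-HYL(H\bY,Y)\bigr)\bigr]\,dY=0 .
\]
The integral converges absolutely, because $\E\|XL\|\le\E\|H\|$ by Jensen's
inequality. Letting $\mathcal B$ range over the rational boxes, we obtain
\begin{equation}\label{eq:dual}
  \tE[H\mid HY]=HY\,L(H\bY,Y)\qquad\text{for almost every }Y .
\end{equation}

\emph{Step 2: differentiating in $Y$.}
Let $f$ be a polynomial in the entries of the orthogonal projector onto $\bX$.
By the Stone--Weierstrass theorem such functions are dense in $C(\G)$. We also
regard $f$ as a smooth function of $X\in\V$. It does not depend on the basis, so
\begin{equation}\label{eq:vertical}
  Df(X)[XR]=0\qquad\text{for all }R\in\R^{m\times m}.
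\end{equation}
Along a segment $Y+tZ$ in $\V$, the function $t\mapsto f(H(Y+tZ))$ is rational,
and both its degree and its supremum are bounded in terms of $f$ and $d$ alone.
It has a bounded number of intervals of monotonicity, so its total variation is
bounded independently of $H$. By Fubini's theorem, for each coordinate direction
$Z$, the function $|Df(HY)[HZ]|\,(1+\|H\|^2)$ is integrable with respect to
$dY\,\tilde\pi(dA)$ over every closed cube in $\V$.

Let $w(X)$ be either $1$ or $\|Xe_1\|^2$, and consider the continuous function
\[
  F(Y)=\tE[f(HY)\,w(HY)] .
\]
By the preceding bound, its weak derivatives are obtained by differentiating
under the expectation. The resulting term $\tE[w(HY)\,Df(HY)[HZ]]$ vanishes for
almost every $Y$. Indeed, conditioning on $HY$ replaces $HZ$ by $HY(LZ)$, by
Eq.~\eqref{eq:dual}, and Eq.~\eqref{eq:vertical} applies.

For $w=1$ we find that $F$ is constant, since $\V$ is connected when $m<d$.
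Hence the law $\mu$ of $H\bY$ under $\tilde\pi$ does not depend on $\bY$.

For $w=\|Xe_1\|^2$, write $y=Ye_1$ and $M_f(\bY)=\tE[f(H\bY)H^\top H]$. We find
\[
  DF(Y)[Z]=2\,(Ze_1)^\top M_f(\bY)\,y .
\]
The right side is continuous in $Y$, so $F$ is continuously differentiable and
the formula holds everywhere. For fixed $y\ne0$, the remaining columns of $Y$
range over a connected set, because $m-1<d-1$. Thus $F$ depends only on $y$, and
so does its gradient $2M_f(\bY)y$.

The map $y\mapsto M_f(\bY)y$, for any $\bY\ni y$, is therefore well defined. It
is linear on each $\bY\in\G$. Since $m\ge2$, any two vectors lie in a common
$\bY$, so the map is linear on $\R^d$. It is symmetric because each $M_f(\bY)$
is. We have found a symmetric matrix $W_f$ with
\begin{equation}\label{eq:Wf}
  M_f(\bY)Y=W_fY\qquad\text{for all }Y\in\V .
\end{equation}

\emph{Step 3: localising in $\bX$.}
For each $\bY$, let $M(\bX,\bY)$ be a Borel version of
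$\tE[H^\top H\mid H\bY=\bX]$. It is SPD for $\mu$-almost every $\bX$, and
$M_f(\bY)=\int f(\bX)M(\bX,\bY)\,\mu(d\bX)$. Fix subspaces $\bY_i\ni e_i$, and
let $W(\bX)$ be the matrix with columns $M(\bX,\bY_i)e_i$. By
Eq.~\eqref{eq:Wf}, $W_f=\int f(\bX)W(\bX)\,\mu(d\bX)$. As the functions $f$ are
dense, $W(\bX)$ is symmetric almost everywhere, and for each $Y\in\V$,
\begin{equation}\label{eq:MW}
  M(\bX,\bY)Y=W(\bX)Y\qquad\text{for $\mu$-almost every }\bX .
\end{equation}
Taking $Y$ rational shows that $W(\bX)$ is positive semidefinite almost
everywhere. Set $W=I$ on the exceptional null set.

Now fix $Y$ satisfying Eq.~\eqref{eq:dual}, and put $X=HY$ and $M=M(\bX,\bY)$.
Since $L$ depends on $X$ only through $\bX$,
\[
  Y^\top M=\tE[X^\top H\mid\bX]=\tE[X^\top X\mid\bX]\,L=(Y^\top MY)\,L .
\]
Together with Eq.~\eqref{eq:MW}, this gives Eq.~\eqref{eq:weight} almost
everywhere for $dY\,\tilde\pi(dA)$. Reversing the substitution of Step~1
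completes the proof.
\end{proof}

\begin{lemma}\label{lem:spherical}
For almost every $X$, the matrix $W(\bX)$ is SPD and the law of
$W(\bX)^{1/2}AX$ is invariant under left multiplication by rotations.
\end{lemma}

\begin{proof}
\emph{Step 1: an integration by parts.}
The claim depends only on $\bX$, and almost every $\bX$ has a basis
$X_B=\left[\begin{smallmatrix}I\\B\end{smallmatrix}\right]$ with
$B\in\R^{(d-m)\times m}$. Put $Y=AX_B$. Fix $Z\in\R^{d\times m}$,
$\varphi\in C_c^\infty(\V)$ and $\chi\in C_c^\infty(\R^{(d-m)\times m})$.

For fixed $A$, split
$HZ=\left[\begin{smallmatrix}\Xi\\\Xi'\end{smallmatrix}\right]$ with
$\Xi\in\R^{m\times m}$, and define the vector field $V(B)=\Xi'-B\Xi$. Then
\[
  HZ=X_B\Xi+\begin{bmatrix}0\\V\end{bmatrix},\qquad
  A\begin{bmatrix}0\\V\end{bmatrix}=Z-Y\Xi,\qquad
  \dv V=-(d-m)\tr\Xi .
\]
The divergence of the compactly supported field $\chi(B)\varphi(AX_B)V(B)$
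integrates to zero:
\[
  \int\Bigl\{\varphi(Y)\,D\chi(B)[V]+\chi(B)\,D\varphi(Y)[Z-Y\Xi]
  -(d-m)\chi(B)\varphi(Y)\tr\Xi\Bigr\}\,dB=0 .
\]
The integrand is affine in $H$, with coefficients that are bounded functions of
$(B,Y)$. Take expectations under $\pi$ and condition on $Y$. By
Eq.~\eqref{eq:hyp} this replaces $HZ$ by $X_BLZ$, that is, $\Xi$ by $LZ$ and $V$
by $0$. Since $\chi$ is arbitrary, for almost every $B$,
\begin{equation}\label{eq:stein}
  \E\bigl[D\varphi(Y)[(I-YL)Z]-(d-m)\,\varphi(Y)\tr(LZ)\bigr]=0 .
\end{equation}
Here $L$ is the top block of $\E[H\mid Y]$ and so is integrable. By
separability, the exceptional set of $B$ can be chosen independently of
$\varphi$ and $Z$.

Fix $B$ for which Eqs.~\eqref{eq:weight} and \eqref{eq:stein} hold. Write
$W=W(\bX)$, and let $\nu$ be the law of $Y$.

\emph{Step 2: $W$ is definite.}
The measure $\nu$ is concentrated on the open set $\mathcal O\subseteq\V$ where
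$Y^\top WY$ is SPD. Suppose that $Wz=0$ for some $z\ne0$, and take
$Z=ze_1^\top$. Then $LZ=0$, and $\mathcal O$ is invariant under translation by
multiples of $Z$. For $\varphi\in C_c^\infty(\mathcal O)$,
Eq.~\eqref{eq:stein} applied to the translates of $\varphi$ shows that
$\E\varphi(Y+tZ)$ is constant in $t$. It tends to zero as $t\to\infty$. Hence
$\nu(\mathcal O)=0$, a contradiction.

\emph{Step 3: rotation invariance.}
Replacing $Y$ and $Z$ by $W^{1/2}Y$ and $W^{1/2}Z$ in Eq.~\eqref{eq:stein}, we
may assume that $W=I$. Then $L=Y^+=(Y^\top Y)^{-1}Y^\top$, and $N=I-YY^+$ is an
orthogonal projector depending smoothly on $Y\in\V$. Its derivative is
$DN(Y)[T]=-NTY^+-(NTY^+)^\top$. Using $\tr N=d-m$ and $Y^+N=0$, we obtain
\[
  \dv_Y(NZ)=-(d-m)\tr(Y^+Z).
\]
So Eq.~\eqref{eq:stein} reads $\int\dv(\varphi NZ)\,d\nu=0$ for all $\varphi$
and $Z$. In the sense of distributions on $\V$, this is $N\nabla\nu=0$. That is,
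\[
  \nabla\nu=Y\Lambda ,
\]
where $\Lambda=Y^+\nabla\nu$ is an $m\times m$ matrix of distributions. Write
$\partial_{ij}=\partial/\partial Y_{ij}$ and differentiate once more:
\[
  \partial_{kl}\partial_{ij}\nu
  =\delta_{ik}\Lambda_{lj}+\sum_pY_{ip}\,\partial_{kl}\Lambda_{pj}.
\]
Multiply by $N_{ik}$ and sum over $i$ and $k$. Since $NY=0$,
\[
  \sum_{i,k}N_{ik}\,\partial_{kl}\partial_{ij}\nu=(d-m)\,\Lambda_{lj}.
\]
The left side is symmetric in $l$ and $j$, so $\Lambda$ is symmetric. For any
skew-symmetric $\Omega\in\R^{d\times d}$ it follows that
\[
  \tr\bigl((\Omega Y)^\top\nabla\nu\bigr)=\tr(Y^\top\Omega^\top Y\Lambda)=0 .
\]
The field $\Omega Y$ has zero divergence, so $\nu$ is invariant under its flow
$Y\mapsto e^{t\Omega}Y$. These flows generate all rotations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(i)]
Call $\bX$ \emph{good} if the conclusions of Lemmas~\ref{lem:weight}
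and~\ref{lem:spherical} hold for its bases. Almost every $\bX$ is good. Rescale
so that $\det W(\bX)=1$ for good $\bX$, which does not affect either conclusion.

If $\bX$ is good and $0\ne s\in\bX$, then $W(\bX)^{1/2}As$ is nonzero and has a
rotation-invariant law. The direction of $As$ therefore has density proportional
to $(\omega^\top W(\bX)\omega)^{-d/2}$ on the unit sphere, and this density
determines $W(\bX)$. Two good subspaces that share a nonzero vector consequently
have the same weight.

Let $g_1,\dots,g_{2m}$ be independent standard Gaussian vectors. The spaces
$\spa(g_i,\dots,g_{i+m-1})$, $i=1,\dots,m+1$, are uniform and hence almost
surely good. Consecutive ones share a vector, because $m\ge2$. The first and the
last thus have equal weights almost surely. They are also independent, so
$W(\bX)$ equals a constant $W$ almost everywhere.

The law of $W^{1/2}AX$ is now rotation invariant for a dense set of $X$, and by
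continuity for every $X\in\V$. In particular, the law of $A\bX$ is equivalent to
the uniform measure on $\G$. For good $\bX$ with weight $W$, the row space of $L$
is $\Phi(\bX,A\bX)$ by definition and $WA\bX$ by Eq.~\eqref{eq:weight}, almost
surely. Hence $\Phi(\bX,\bY)=W\bY$ for almost every pair $(\bX,\bY)$.
\end{proof}

\end{document}
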